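\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HPD}{\mathbb{HPD}^M}
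\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Robustness of Covariance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zarucha, Jung and Caire studied estimators that fit a covariance matrix $\mZ$ to an observation
$\mW$ by minimizing $\sum_m g(\lambda_m(\mW^{1/2}\mZ^{-1}\mW^{1/2}))$ over a model set.
Their main theorem says that these estimators are robust to perturbations of $\mW$, at a linear
rate if $g$ is sufficiently convex. The first part of this work proves that theorem in less than
a page. The proof measures each residual relative to its own model matrix and ends with one
triangle inequality. It needs no level sets, no a priori bound on the minimizer and no inverse
functions of $g$, and it applies to every model set.

The second part deduces their recovery theorem for activity detection. The same method gives a
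dimension-free error bound for the relaxed maximum likelihood estimator in the Frobenius norm,
which lowers the number of receive antennas that their analysis requires.
\end{abstract}

\section{Introduction}

Let an unknown positive definite matrix $\mX\in\mathbb{C}^{M\times M}$ belong to a known set
$\cH$ of positive definite matrices, and let $\mW$ be a positive definite observation of $\mX$.
A function $g:(0,\infty)\to\mathbb{R}$ defines an estimator of $\mX$ through
\begin{equation}\label{eq:estimator}
  \min_{\mZ\in\cH} f(\mZ),\qquad
  f(\mZ):=\sum_{m=1}^M g\left(\lambda_m\left(\mW^{1/2}\mZ^{-1}\mW^{1/2}\right)\right).
\end{equation}
The estimator is robust if all minimizers approach $\mX$ as $\mW$ approaches $\mX$.

The motivating example is activity detection with $N$ users, $M$ pilot symbols and $K$ receive
antennas. Antenna $k$ records
\begin{equation}\label{eq:model}
  \vy_k=\mA\sqrt{\diag(\vx)}\,\vh_k+\ve_k .
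\end{equation}
The codebook $\mA\in\mathbb{C}^{M\times N}$ has columns $\va_n$, and the vector
$\vx\in\mathbb{R}^N_+$ of large-scale fading coefficients is sparse. The channels
$\vh_k\sim\mathcal{CN}(0,\mI)$ and the noise vectors $\ve_k\sim\mathcal{CN}(0,\mS)$ are all
independent, and $\mS$ is positive definite. In this example one takes
\begin{equation}\label{eq:dictionary}
  \cA(\vz):=\sum_{n=1}^N z_n\va_n\va_n^H,\qquad
  \mX:=\cA(\vx)+\mS,\qquad
  \mW:=\frac1K\sum_{k=1}^K\vy_k\vy_k^H .
\end{equation}
The non-negative least squares estimator of $\vx$ solves
\begin{equation}\label{eq:nnls}
  \min_{\vz\in\mathbb{R}^N_+}\norm{\cA(\vz)+\mS-\mW}_2 ,
\end{equation}
and the relaxed maximum likelihood estimator solves
\begin{equation}\label{eq:ml}
  \min_{\vz\in\mathbb{R}^N_+}
  \trace\left((\cA(\vz)+\mS)^{-1}\mW\right)+\ln\det(\cA(\vz)+\mS).
\end{equation}

\subsection{Prior Work}

The robustness of \eqref{eq:estimator} is \cite[Theorem~2.3]{ZJC}. Its proof there runs through
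seven statements. Three lemmas establish compactness and eigenvalue bounds for two families of
level sets and for a ball around $\mX$. A proposition bounds $f(\mX)$, and a theorem combines
these facts with the help of two auxiliary parameters. For the linear rate, a further lemma
constructs moduli of continuity from an inverse branch of $g$ and estimates their composition by
differentiating that inverse. A last theorem inserts the estimate through a case distinction.
No other proof of the complete statement appears to have been published.

Objectives of the form \eqref{eq:estimator} were used in factor analysis by Swain \cite{Swain}.
Qualitative consistency of minimum discrepancy estimators of covariance structures is classical,
see Shapiro \cite{Shapiro} and Kano \cite{Kano}, but consistency alone gives no rate.
Apart from \cite{ZJC}, the argument closest to the present one is that of Zwiernik, Uhler and
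Richards \cite[Section~3.2]{ZUR}. For the Gaussian likelihood they work with the eigenvalues of
$\mZ^{-1/2}\mW\mZ^{-1/2}$, compare the optimizer with the true matrix, and bound each
non-negative summand by the whole sum. Their purpose is to place the optimizer in the region
$\mZ\prec2\mW$.

The estimators \eqref{eq:nnls} and \eqref{eq:ml} were analyzed for random codebooks in
\cite{Fengler}, and \eqref{eq:ml} also in \cite{Chen}. In \cite[Theorem~2.6]{ZJC} both were shown
to recover $\vx$ under the signed kernel condition of \cite{ZJ}.

\subsection{This Work's Contribution}

This work gives a short, self-contained proof of \cite[Theorem~2.3]{ZJC}. The comparison
$f(\mZ)\le f(\mX)$ and the termwise bound are taken from \cite{ZJC,ZUR}. Two observations
replace the rest of the original proof.

First, the comparison gives $\norm{\mW-\mZ}\le t\norm{\mZ}$ with a small $t$. The unknown
$\norm{\mZ}$ does not have to be bounded beforehand. It is at most
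$\norm{\mX}+\norm{\mX-\mZ}$, and the second term can be absorbed into the error being estimated.
This removes the three compactness lemmas and both auxiliary parameters.

Second, the linear rate follows from one chain of inequalities between values of $g$. No inverse
function occurs, and the convex case need not be reduced to the other case. The chain uses
convexity only on $[1,\infty)$, where it is assumed, while the proof of \cite[Lemma~3.6]{ZJC}
also uses monotonicity of $g'$ on $(0,1)$.

The whole proof is in Subsection~\ref{sub:proof}. The remaining material shows that the shorter
route loses nothing. Subsection~\ref{sub:constants} recovers the explicit constants of
\cite[Theorems~3.5 and~3.7]{ZJC}, Section~\ref{sec:ad} proves \cite[Theorem~2.6]{ZJC}, and
Section~\ref{sec:antennas} improves the associated bound on $K$. The codebook construction and
the analysis of coordinate descent in \cite{ZJC} are separate results and are not treated here.

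\subsection{Notation}

$\HPD$ is the set of Hermitian positive definite $M\times M$ matrices. The eigenvalues of a
Hermitian matrix are ordered as $\lambda_1\le\dots\le\lambda_M$, as in the formulas of
\cite{ZJC}, and $\preceq$ is the positive semidefinite order. The spectral norm is
$\norm{\cdot}$. The Euclidean norm of a vector and the Frobenius norm of a matrix are both
$\norm{\cdot}_2$. A vector is $S$-sparse if it has at most $S$ non-zero entries, and
$\mathcal{CN}$ stands for the circularly symmetric complex normal distribution.

\section{Main Results}

\subsection{Robustness of Covariance Estimation}

The two classes of functions below are those of \cite[Definitions~2.1 and~2.2]{ZJC}.
In both, $g:(0,\infty)\to\mathbb{R}$ is continuous and tends to $\infty$ at $0$ and at $\infty$.

\begin{Definition}
The function $g$ is \emph{sufficiently nice} if there are
$\delta_1,\delta_2:(0,\infty)\to(0,\infty)$ such that for all $x,\epsilon>0$:
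\begin{itemize}
  \item[(N1)] $|x-1|\le\delta_1(\epsilon)$ implies $|g(x)-g(1)|\le\epsilon$.
  \item[(N2)] $g(x)-g(1)\le\delta_2(\epsilon)$ implies $|x-1|\le\epsilon$.
\end{itemize}
\end{Definition}

\begin{Definition}
The function $g$ is \emph{sufficiently convex} if there are $\nu>0$ and $\epsilon_0\in(0,1)$
such that:
\begin{itemize}
  \item[(C1)] $g$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$.
  \item[(C2)] $g(1+u)\le g(1-u)$ for $0<u<1$.
  \item[(C3)] The restriction of $g$ to $[1,\infty)$ is convex.
  \item[(C4)] $g$ is differentiable, $g'$ has no zero other than $1$, and
    $-g'(1+u)/g'(1-u)\ge\nu$ for $0<u\le\epsilon_0$.
\end{itemize}
\end{Definition}

The definitions in \cite{ZJC} also name the functions $g_1(y):=\inf\{x:g(x)\le y\}$ and
$g_2(y):=\sup\{x:g(x)\le y\}$ for $y\ge g(1)$. These are determined by $g$ and impose no further
condition. They appear here only in Subsection~\ref{sub:constants}. For $t>0$ put
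\[
  s(t):=\begin{cases}
    \delta_1\left(\delta_2(t)/M\right) & \text{in the sufficiently nice case},\\
    \min\{\nu t/M,\ \epsilon_0\} & \text{in the sufficiently convex case}.
  \end{cases}
\]

\begin{Theorem}\label{thm:robust}
Suppose that $g$ is sufficiently nice or sufficiently convex and that $\mX\in\cH\subset\HPD$.
Define
\[
  \delta(\epsilon):=\lambda_1(\mX)\,
  s\left(\min\left\{\frac{\epsilon}{3\norm{\mX}},\frac13\right\}\right)>0 .
\]
If $\epsilon>0$ and $\mW\in\HPD$ satisfy $\norm{\mW-\mX}\le\delta(\epsilon)$, then
$\norm{\mX-\mZ}\le\epsilon$ for every $\mZ\in\HPD$ with $f(\mZ)\le f(\mX)$, and hence for every
minimizer of \eqref{eq:estimator}. In the sufficiently convex case
$\delta(\epsilon)=\frac{\nu\lambda_1(\mX)}{3M\norm{\mX}}\,\epsilon$ for all small $\epsilon$.
\end{Theorem}
\begin{proof}
See Subsection~\ref{sub:proof}.
\end{proof}

This contains \cite[Theorem~2.3]{ZJC}, where $\cH$ is assumed to be closed and $\mZ$ is a global
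minimizer.

\subsection{Application to Activity Detection}

\begin{Definition}[\cite{ZJ}]
The operator $\cA$ has the \emph{signed kernel condition of order $S$} if each non-zero
$\vv\in\mathbb{R}^N$ with $\cA(\vv)=0$ has more than $S$ negative entries.
\end{Definition}

\begin{Theorem}\label{thm:ad}
In the model \eqref{eq:model}, \eqref{eq:dictionary}, let $\cA$ have the signed kernel condition
of order $S$, let $\mS\in\HPD$, and let $\vx\in\mathbb{R}^N_+$ be $S$-sparse. Given $\epsilon>0$
and $p\in(0,1)$, there is a $K_0$ such that for each $K\ge K_0$, with probability at least $p$,
all minimizers $\vz$ of \eqref{eq:nnls} and of \eqref{eq:ml} satisfy
$\norm{\vx-\vz}_2\le\epsilon$.
\end{Theorem}
\begin{proof}
See Section~\ref{sec:ad}.
\end{proof}

This is \cite[Theorem~2.6]{ZJC}. The hypothesis $S\le\lceil M^2/2\rceil-1$ stated there plays no
role in the proof.

\section{Proof of Theorem \ref{thm:robust}: Robustness of Covariance Estimation}

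\subsection{Sufficiently Nice and Sufficiently Convex Functions}\label{sub:proof}

Subtracting a constant from $g$, assume that $g(1)=0$. Then $g(x)>0$ for $x\ne1$, by (N2) or by
(C1). For $\mZ\in\HPD$ define the relative residual
\[
  \mR_{\mZ}:=\mZ^{-1/2}(\mW-\mZ)\mZ^{-1/2}.
\]
With $\mB:=\mZ^{-1/2}\mW^{1/2}$, the matrices $\mB^H\mB=\mW^{1/2}\mZ^{-1}\mW^{1/2}$ and
$\mB\mB^H=\mI+\mR_{\mZ}$ have the same positive eigenvalues. Therefore
\begin{equation}\label{eq:sum}
  f(\mZ)=\sum_{m=1}^M g\left(1+\lambda_m(\mR_{\mZ})\right),
\end{equation}
and all terms of this sum are non-negative.

\begin{Lemma}\label{lem:key}
Let $t>0$. If $\norm{\mR_{\mX}}\le s(t)$ and $f(\mZ)\le f(\mX)$, then $\norm{\mR_{\mZ}}\le t$.
\end{Lemma}
\begin{proof}
Let $g$ be sufficiently nice. By (N1) each term of $f(\mX)$ is at most $\delta_2(t)/M$. So each
term of $f(\mZ)$ is at most $\delta_2(t)$, and (N2) gives $|\lambda_m(\mR_{\mZ})|\le t$ for
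all $m$.

Let $g$ be sufficiently convex, and write $s=s(t)$. Since $g'<0$ on $(0,1)$, (C4) says that
$u\mapsto g(1+u)-\nu g(1-u)$ has a non-negative derivative on $(0,\epsilon_0]$. This function
vanishes at $0$, so $\nu g(1-s)\le g(1+s)$. In particular $\nu\le1$ by (C2). Now
\[
  g\left(1+\norm{\mR_{\mZ}}\right)
  \le f(\mZ)\le f(\mX)
  \le M g(1-s)
  \le \frac{M}{\nu}\,g(1+s)
  \le g\left(1+\frac{M}{\nu}s\right).
\]
The first inequality follows from (C2), because one of $\pm\norm{\mR_{\mZ}}$ is an eigenvalue of
$\mR_{\mZ}$. The third holds because $g\le g(1-s)$ on $[1-s,1+s]$ by (C1) and (C2). The last is
(C3), with $g(1)=0$ and $M/\nu\ge1$. By (C1), $\norm{\mR_{\mZ}}\le Ms/\nu\le t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $t:=\min\{\epsilon/(3\norm{\mX}),1/3\}$. Then
$\norm{\mR_{\mX}}\le\norm{\mW-\mX}/\lambda_1(\mX)\le s(t)$. Lemma~\ref{lem:key} applies to $\mZ$
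and also to $\mX$ itself. Since $\mW-\mZ=\mZ^{1/2}\mR_{\mZ}\mZ^{1/2}$, it gives
$\norm{\mW-\mZ}\le t\norm{\mZ}$, and likewise $\norm{\mW-\mX}\le t\norm{\mX}$. Thus
\[
  \norm{\mX-\mZ}\le t\norm{\mX}+t\norm{\mZ}
  \le 2t\norm{\mX}+t\norm{\mX-\mZ}
  \le\tfrac23\epsilon+\tfrac13\norm{\mX-\mZ},
\]
which means $\norm{\mX-\mZ}\le\epsilon$. The linear formula for small $\epsilon$ is read off from
the definition of $s$.
\end{proof}

\subsection{Explicit Constants and Existence of Minimizers}\label{sub:constants}

The proof in \cite{ZJC} produces two facts beyond the statement of the theorem, and both can be
recovered. The normalization $g(1)=0$ stays in force. If $f(\mZ)\le\eta$, then by \eqref{eq:sum}
the eigenvalues of $\mI+\mR_{\mZ}$ lie in $[g_1(\eta),g_2(\eta)]$. Equivalently,
\begin{equation}\label{eq:order}
  g_1(\eta)\mZ\preceq\mW\preceq g_2(\eta)\mZ .
\end{equation}

\begin{Remark}[The explicit radii]
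For $0<\beta<\lambda_1(\mX)$ and $\eta>0$ set
\[
  q:=\left(\frac{\lambda_1(\mX)-\beta}{\norm{\mX}+\beta}\right)^{1/2}<1,\qquad
  t:=\frac{q\,g_1(\eta)}{2\norm{\mX}g_2(\eta)}\,\epsilon .
\]
The radii in \cite[Theorems~3.5 and~3.7]{ZJC} are at most
$\min\{\epsilon/2,\ q\lambda_1(\mX)\rho\}$, where respectively
\[
  \rho=\min\left\{s(t),\ \delta_1(\eta/M)\right\}
  \quad\text{and}\quad
  \rho=\min\left\{\nu t/M,\ 1-g_1(g(1+\epsilon_0)),\ 1-g_1(\eta/M)\right\}.
\]
In both cases $\rho\le s(t)$, since $1-g_1(g(1+\epsilon_0))\le\epsilon_0$ by (C1) and (C2). In
both cases the last entry of the minimum ensures that $g(x)\le\eta/M$ for $|x-1|\le\rho$.
Let $\mW$ lie within such a radius of $\mX$, and let $f(\mZ)\le f(\mX)$. Then
$\norm{\mR_{\mX}}\le\rho$, so $\norm{\mR_{\mZ}}\le t$ by Lemma~\ref{lem:key}, and
$f(\mZ)\le f(\mX)\le\eta$. By \eqref{eq:order},
$g_1(\eta)\mZ\preceq\mW\preceq g_2(\eta)\mX$, so $t\norm{\mZ}\le\epsilon/2$. Hence
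$\norm{\mX-\mZ}\le\norm{\mX-\mW}+t\norm{\mZ}\le\epsilon$, which proves both theorems with their
original constants.
\end{Remark}

\begin{Remark}[Existence]
Let $\cH$ be closed in $\HPD$ and put $\eta:=f(\mX)$. By \eqref{eq:order}, the non-empty set
$\{\mZ\in\cH:f(\mZ)\le\eta\}$ is a closed subset of the compact set
$\{\mZ:\mW/g_2(\eta)\preceq\mZ\preceq\mW/g_1(\eta)\}\subset\HPD$. The continuous function $f$
attains its minimum on it, so \eqref{eq:estimator} has a minimizer.
\end{Remark}

\section{Proof of Theorem \ref{thm:ad}: Application to Activity Detection}\label{sec:ad}

From here on $\mX$ and $\mW$ are as in \eqref{eq:dictionary}, and $\mZ:=\cA(\vz)+\mS\in\HPD$ for
$\vz\in\mathbb{R}^N_+$, unless stated otherwise.

\subsection{Trace-Log-Det Covariance Estimation}

Let $g(x):=x-1-\ln x$. This function is strictly convex, has its minimum at $1$, and tends to
$\infty$ at $0$ and at $\infty$. For $0<u<1$,
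\[
  g(1-u)-g(1+u)=\ln\frac{1+u}{1-u}-2u\ge0,\qquad
  -\frac{g'(1+u)}{g'(1-u)}=\frac{1-u}{1+u}.
\]
So $g$ is sufficiently convex with $\nu=1/3$ and $\epsilon_0=1/2$. If $\mW\in\HPD$, then the
objective of \eqref{eq:ml} equals $f(\mZ)+M+\ln\det\mW$. Since $\vx$ is feasible, each minimizer
of \eqref{eq:ml} then satisfies $f(\mZ)\le f(\mX)$.

\subsection{Signed Kernel Condition}

The unit vectors of $\mathbb{R}^N$ with at most $S$ negative entries form a compact set on which
$\cA$ does not vanish. So $\norm{\cA(\cdot)}_2$ has a minimum $\tau>0$ on this set. This is the
robustness constant of \cite{ZJ} for the Frobenius norm. For $\vz\in\mathbb{R}^N_+$ the vector
$\vz-\vx$ can be negative only on the support of $\vx$, and therefore
\begin{equation}\label{eq:tau}
  \tau\norm{\vz-\vx}_2\le\norm{\cA(\vz-\vx)}_2=\norm{\mZ-\mX}_2 .
\end{equation}

\subsection{Conclusion of Theorem \ref{thm:ad} by the Law of Large Numbers}

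\begin{proof}[Proof of Theorem \ref{thm:ad}]
Let $\delta$ be the function of Theorem~\ref{thm:robust} for the above $g$. The matrices
$\vy_k\vy_k^H$ are independent and identically distributed with mean $\mX$. By the law of large
numbers, the event
\[
  \norm{\mW-\mX}_2\le\min\left\{\tau\epsilon/2,\ \delta\big(\tau\epsilon/\sqrt M\big)\right\}
\]
has probability at least $p$ for all large $K$. Assume that it occurs. A minimizer of
\eqref{eq:nnls} satisfies
\begin{equation}\label{eq:ls}
  \norm{\mZ-\mX}_2\le\norm{\mZ-\mW}_2+\norm{\mW-\mX}_2\le2\norm{\mW-\mX}_2 ,
\end{equation}
which is at most $\tau\epsilon$. Further, $\mW\in\HPD$ because $\delta\le\lambda_1(\mX)/2$.
By Theorem~\ref{thm:robust}, a minimizer of \eqref{eq:ml} satisfies
$\norm{\mZ-\mX}_2\le\sqrt M\norm{\mZ-\mX}\le\tau\epsilon$. In both cases \eqref{eq:tau} gives
$\norm{\vx-\vz}_2\le\epsilon$.
\end{proof}

\section{Number of Receive Antennas}\label{sec:antennas}

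The proof of \cite[Theorem~2.6]{ZJC} also supplies an explicit $K_0$ for each estimator. This
section derives values that are at least as good up to a numerical factor. The first step is to
repeat Subsection~\ref{sub:proof} in the Frobenius norm, using the standard quadratic bounds on
$x-1-\ln x$.

\begin{Proposition}\label{prop:frob}
Let $g(x)=x-1-\ln x$, let $\mX\in\HPD$, and let $\mW$ be Hermitian with
$\norm{\mR_{\mX}}_2\le1/5$. Then $\mW\in\HPD$, and every $\mZ\in\HPD$ with $f(\mZ)\le f(\mX)$
satisfies
\[
  \norm{\mZ-\mX}_2\le3\norm{\mX}\norm{\mR_{\mX}}_2\le3\kappa\norm{\mW-\mX}_2,
  \qquad \kappa:=\norm{\mX}/\lambda_1(\mX).
\]
\end{Proposition}
\begin{proof}
Write $s:=\norm{\mR_{\mX}}_2$ and $t:=\norm{\mR_{\mZ}}_2$. Then $\mW\succeq(1-s)\mX$ is positive
definite. From $g(x)=\int_1^x\frac{u-1}{u}\,du$ one obtains
\[
  \frac{(x-1)^2}{\max\{1,x\}}\le2g(x)\le\frac{(x-1)^2}{\min\{1,x\}},
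  \qquad\text{so by \eqref{eq:sum}}\qquad
  \frac{t^2}{1+t}\le2f(\mZ)\le2f(\mX)\le\frac{s^2}{1-s}.
\]
The function $t^2/(1+t)$ is strictly increasing for $t\ge0$ and equals $s^2/(1-s)$ at
$t=s/(1-s)$. Hence $t\le s/(1-s)\le5s/4\le1/4$, and
\[
  \norm{\mZ-\mX}_2\le s\norm{\mX}+t\norm{\mZ}
  \le\tfrac94s\norm{\mX}+\tfrac14\norm{\mZ-\mX}_2 .
\]
This is the first inequality. The second follows from $s\le\norm{\mW-\mX}_2/\lambda_1(\mX)$.
\end{proof}

With \eqref{eq:tau}, every minimizer of \eqref{eq:ml} thus satisfies
$\norm{\vx-\vz}_2\le(3\kappa/\tau)\norm{\mW-\mX}_2$ as soon as
$\norm{\mW-\mX}_2\le\lambda_1(\mX)/5$. It was asked after \cite[Theorem~4.5]{ZJC} whether the
dimensional factor in that theorem can be removed. The answer is yes if the perturbation is
measured in the Frobenius norm, as it is for \eqref{eq:nnls}. No such claim is made for the
spectral norm.

The second step uses the Bernstein inequality in Hilbert spaces, in the following form implied by
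\cite[Theorem~3.3]{Pinelis}. Let $\mD_1,\dots,\mD_K$ be independent centered random vectors in a
separable Hilbert space. Suppose that $B,\Gamma>0$ satisfy
$\sum_k\mathbb{E}\norm{\mD_k}_2^j\le\frac12j!\,B^2\Gamma^{j-2}$ for all integers $j\ge2$. Then for
all $r>0$
\begin{equation}\label{eq:bernstein}
  \mathbb{P}\left[\Big\|\sum_{k=1}^K\mD_k\Big\|_2\ge r\right]
  \le2\exp\left(-\frac{r^2}{2B^2+2\Gamma r}\right).
\end{equation}

\begin{Theorem}\label{thm:K}
Under the assumptions of Theorem~\ref{thm:ad}, fix one of the two estimators and let
\[
  u:=\frac{2\trace(\mX)}{\tau\epsilon}\ \text{ for \eqref{eq:nnls}},\qquad
  u:=M\max\left\{5,\frac{3\norm{\mX}}{\tau\epsilon}\right\}\ \text{ for \eqref{eq:ml}}.
\]
If $K\ge(16u^2+4u)\ln\frac{2}{1-p}$, then with probability at least $p$ all minimizers $\vz$
satisfy $\norm{\vx-\vz}_2\le\epsilon$.
\end{Theorem}
\begin{proof}
Let $T:=\trace(\mX)$ and $\mD_k:=\vy_k\vy_k^H-\mX$. Since $\vy_k\sim\mathcal{CN}(0,\mX)$, the
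variable $\norm{\vy_k\vy_k^H}_2/T=\norm{\vy_k}_2^2/T$ is a convex combination of exponential
variables with mean $1$. By Jensen's inequality its $j$-th moment is at most $j!$. As
$\norm{\mX}_2\le T$, Minkowski's inequality gives $\mathbb{E}\norm{\mD_k}_2^j\le j!\,(2T)^j$.
Now \eqref{eq:bernstein} with $B^2=8KT^2$, $\Gamma=2T$ and $r=KT/u$ yields
\[
  \mathbb{P}\left[\norm{\mW-\mX}_2\ge T/u\right]
  \le2\exp\left(-\frac{K}{16u^2+4u}\right)\le1-p .
\]
For \eqref{eq:nnls} one has $T/u=\tau\epsilon/2$, and the claim follows from \eqref{eq:ls} and
\eqref{eq:tau}. For \eqref{eq:ml} apply the same tail bound to the vectors
$\mX^{-1/2}\vy_k\sim\mathcal{CN}(0,\mI)$. With probability at least $p$ it gives
$\norm{\mR_{\mX}}_2\le M/u=\min\{1/5,\tau\epsilon/(3\norm{\mX})\}$, and the claim follows from
Proposition~\ref{prop:frob} and \eqref{eq:tau}.
\end{proof}

For comparison, the values of $K_0$ in \cite[Subsection~4.3]{ZJC} are at least a numerical
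multiple of $(w^2+w)\ln\frac{M(M+1)}{1-p}$, with $w$ as follows. For \eqref{eq:nnls},
$w=M\max_m\mX_{m,m}/(\tau\epsilon)\ge u/2$. For \eqref{eq:ml},
$w=M\max_m\mX_{m,m}/\delta_{skc}(\epsilon)$, where the radius $\delta_{skc}(\epsilon)$ of
\cite[Theorem~4.5]{ZJC} is at most $\min\{\lambda_1(\mX),\tau\epsilon/(M\kappa^2)\}$. Since
$\mX_{m,m}\ge\lambda_1(\mX)$, in this case
\[
  w\ge M\max\left\{1,\frac{M\kappa\norm{\mX}}{\tau\epsilon}\right\}\ge\frac u5 .
\]
So, up to a numerical factor, Theorem~\ref{thm:K} never asks for more antennas than \cite{ZJC}.
For the relaxed maximum likelihood estimator and small $\epsilon$, it asks for fewer by a factor
of order at least $M^2\kappa^2$.

\end{document}
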